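# Residual Covariance of Neural Network Initialisations: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ughi and Tanner [16] gave an equation for the limiting spectrum of the covariance left in a hidden layer of a random network after linear regression on the input. Their setting has Gaussian inputs and weights, proportional widths, an odd activation, no bias, and an isotropic Gaussian preceding layer. Here their enumeration of graphs is replaced by a second-moment calculation with two independent inputs. This proves the infinite-sample equation, which is the case they apply, under their hypotheses. For polynomially bounded activations it also gives the limiting spectrum at every fixed depth without the isotropy hypothesis. The finite-sample terms of the printed equation are shown to be incorrect in general.

**Keywords** Neural Network Initialisation, Random Matrix Theory, Stieltjes Transform

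## 1 Introduction

The work in [15] bounded the mutual information between the input and a hidden layer of a random network in terms of two covariance matrices, whose spectra were then studied in [16]. Without bias and noise, the network is

$$y_0=x\sim\mathcal N(0,\sigma_x^2I_{n_0}),\qquad y_l=\phi(W_ly_{l-1}),\qquad l=1,\dots,\ell,$$

where the matrices $W_l\in\mathbb R^{n_l\times n_{l-1}}$ have independent $\mathcal N(0,\sigma_w^2/n_{l-1})$ entries. The depth $\ell$ is fixed, $n=n_0\to\infty$, and $n_l/n_{l-1}\to\gamma_l\in(0,\infty)$. With $\mathbb E_x$ denoting expectation over the input alone, the matrices of interest are

$$K_l=\mathbb E_x[y_ly_l^\top],\qquad M_l=K_l-\sigma_x^{-2}\,\mathbb E_x[y_lx^\top]\,\mathbb E_x[xy_l^\top].\tag{1}$$

The matrix in [16, (34)] is written with $m$ independent inputs inside the expectations. By linearity it equals $M_\ell$ for every $m$.

Throughout, $Z$ is standard normal, and $\phi\not\equiv0$ is odd and continuous with all moments of $\phi(\sigma_w\sigma_xZ)$ finite. The conditions on derivatives in [16] are not needed. Every moment of $\phi(sZ)$ is then bounded for $s$ in a compact subset of $(0,\infty)$. This follows from Hölder's inequality, since the densities of $sZ$ relative to $\sigma_w\sigma_xZ$ are bounded in $L^p$ for some $p>1$. Starting from $\theta_1^{(0)}=\sigma_x^2$, set

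$$q_l=\sigma_w^2\theta_1^{(l-1)},\quad \theta_1^{(l)}=\mathbb E\,\phi(\sqrt{q_l}Z)^2,\quad \beta_l=\frac{\mathbb E[Z\phi(\sqrt{q_l}Z)]}{\sqrt{q_l}},\quad \theta_2^{(l)}=q_l\beta_l^2.$$

By integration by parts, $\beta_l$ is the constant $\theta_3^{(l)}=\mathbb E\,\phi'(\sqrt{q_l}Z)$ of [16]. Set also

$$\lambda_l=\sigma_w^2\beta_l^2,\qquad c_l=\sigma_x^2\lambda_1\cdots\lambda_l,\qquad a_l=\theta_1^{(l)}-\theta_2^{(l)},\qquad b_l=\theta_2^{(l)}-c_l.$$

The main result of [16], its Theorem 3.2, assumes

**(G)** given the weights, $y_{\ell-1}\sim\mathcal N(0,\theta I)$ for a constant $\theta>0$.

It asserts that the limit $G(z)$ of $n_\ell^{-1}\operatorname{tr}(z-M_\ell)^{-1}$ satisfies

$$G=\frac{1-\varphi}{z}+\frac{\varphi}{z}H,\qquad H=1+(a_\ell+b_\ell)T_{\rm b}-b_\ell T_{\rm c}+\frac{b_\ell T_{\rm c}}{1-b_\ell T_{\rm c}},\tag{2}$$

$$T_\alpha=\frac{\big(1+\kappa_\alpha\psi(H-1)\big)\big(1+\varphi(H-1)\big)}{\varphi z},\qquad \alpha\in\{{\rm b},{\rm c}\}.$$

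Here $\varphi=1/\gamma_\ell$, $\psi=\lim n_{\ell-1}/m$, and the constants $\kappa_\alpha$ are recalled in Section 3.3. Two conventions have been fixed. First, $q_l$ is the pre-activation variance, as in [16, Lemma A.7]. Second, $\varphi$ and $\psi$ refer to layer $\ell$. They are printed in [16] as $n_0/n_1$ and $n_0/m$, which is the same for $\ell=1$ or for equal widths.

The derivation in [16], which appears to be the only one available, extends the method of moments of [10, 2]. The argument below has different sources. Following the correlation of two inputs through the layers comes from [11], and its Hermite expansion for normalised inputs from [6]. Splitting $\phi$ into a linear part and a remainder that acts as noise is the Gaussian equivalence idea; see [9, 3], and [4] for recurrent networks. Near-orthogonality of inputs and an iterated Marchenko-Pastur map were used for sample Gram matrices in [7].

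The closest work concerns $K_l$. Its linear recursion, (3) below, was derived heuristically in [5, 12]. In [13] it was proved for two hidden layers and conjectured at any depth, in a stronger norm than the one used here. Covariance propagation is also studied in [17].

### 1.1 Outline and main contributions

Section 2 computes the spectrum of a linear recursion and decides when it solves (2). Section 3.1 states that $M_\ell$ follows this recursion if (G) holds or $\phi$ is polynomially bounded; see Theorem 3.1. Section 3.2 deduces the theorem of [16] at $\psi=0$, the case $m\to\infty$ used there for the mutual information; see Theorem 3.2.

The printed equation for $\psi>0$ is not proved, because it is undefined at the first layer and false in general. Section 3.3 shows this and gives a replacement for Lipschitz activations.

Appendix A proves Theorem 3.1 from three short lemmas. It uses no graphs, no higher spectral moments and no central limit theorem.

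## 2 Marchenko-Pastur Recursion

Convergence of eigen-distributions is always weak convergence in probability.

**Theorem 2.1** ([8], [14, Theorem 1.1]). *Let $W\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,1/d)$ entries, with $N/d\to\gamma\in(0,\infty)$. Let $S$ be symmetric and independent of $W$, with eigen-distribution tending to a deterministic law $\nu$. Then the eigen-distribution of $WSW^\top$ has a deterministic limit. For $\operatorname{Im}z>0$, its Stieltjes transform is the unique solution with $\operatorname{Im}G<0$ of*

$$z=\frac1G+\int\frac{t}{1-\gamma tG}\,d\nu(t).$$

In [14], $S$ is diagonal and the convergence is almost sure. Rotation invariance of $W$ and passage to subsequences give the form above.

Consider the recursion

$$L_l=a_lI+\beta_l^2\,W_lL_{l-1}W_l^\top,\qquad L_0=0,\tag{3}$$

and let $\tilde L_l$ obey the same recursion from $\tilde L_0=\sigma_x^2I$. By Theorem 2.1 and induction, these matrices have limiting eigen-distributions $\mu_l$ and $\tilde\mu_l$. The transform of $\mu_l$ is determined by

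$$z=\frac1G+a_l+\int\frac{\lambda_lt}{1-\gamma_l\lambda_ltG}\,d\mu_{l-1}(t),\qquad\mu_0=\delta_0,\tag{4}$$

and likewise for $\tilde\mu_l$. These laws have compact support, since the operator norms of the $W_l$ are bounded with probability tending to one.

Any compactly supported law satisfies $z=1/G+\text{mean}+\text{variance}\cdot G+O(G^2)$ as $z\to\infty$. Hence, for either sequence,

$$\operatorname{mean}(\mu_l)=a_l+\lambda_l\operatorname{mean}(\mu_{l-1}),\qquad \operatorname{var}(\mu_l)=\gamma_l\lambda_l^2\int t^2\,d\mu_{l-1}(t).\tag{5}$$

Since $\lambda_l\theta_1^{(l-1)}=\theta_2^{(l)}$, induction gives $\operatorname{mean}(\tilde\mu_l)=\theta_1^{(l)}>0$ and $\operatorname{mean}(\mu_l)=\theta_1^{(l)}-c_l$. In particular, $b_l=\lambda_l\operatorname{mean}(\mu_{l-1})$.

**Proposition 1.** *The transform of $\mu_\ell$ satisfies (2) with $\psi=0$ if and only if $\lambda_\ell=0$ or $\mu_{\ell-1}$ is a point mass.*

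*Proof.* The first equation in (2) says that $zG=1+\varphi(H-1)$. For $\psi=0$ this gives $T_{\rm b}=T_{\rm c}=\gamma_\ell G$, so the second equation becomes

$$z=\frac1G+a_\ell+\frac{b_\ell}{1-\gamma_\ell b_\ell G}.\tag{6}$$

If $\lambda_\ell t$ is constant under $\mu_{\ell-1}$, it equals its mean $b_\ell$, and (4) is (6). Conversely, if both equations hold, their coefficients of $G$ give $\int(\lambda_\ell t)^2d\mu_{\ell-1}=b_\ell^2$, so $\lambda_\ell t$ has variance zero. □

## 3 Spectra of the Network Covariances

### 3.1 Eigenspectrum of $M_\ell$ and $K_\ell$

Let $\|\cdot\|_1$ denote the trace norm, that is, the sum of the singular values.

**Theorem 3.1.** *In the setting of Section 1, suppose that*

$$\mathbb E_x\big[(|y_\ell|^2/n_\ell)^2\big]\ \text{ is bounded in probability.}\tag{7}$$

*This holds if (G) holds, and also if $\phi$ is polynomially bounded. Then, in probability,*

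$$\frac1n\|M_\ell-L_\ell\|_1\to0,\qquad \frac1n\|K_\ell-\tilde L_\ell\|_1\to0,$$

*and the eigen-distributions of $M_\ell$ and $K_\ell$ tend to $\mu_\ell$ and $\tilde\mu_\ell$.*

The proof is given in Appendix A.

### 3.2 The equation of Ughi and Tanner

**Theorem 3.2.** *In the setting of Section 1, the limiting Stieltjes transform of $M_\ell$ exists and satisfies (2) with $\psi=0$ in each of the following cases:*

*(a) hypothesis (G) holds;*

*(b) $\phi$ is polynomially bounded and the eigen-distribution of $K_{\ell-1}$ tends to a point mass;*

*(c) $\phi$ is polynomially bounded and $\ell\le2$.*

*For $\phi=\tanh$ and any $\ell\ge3$, the limit exists but does not satisfy that equation.*

*Proof.* In all cases the limit is $\mu_\ell$, by Theorem 3.1. It remains to check the criterion of Proposition 1.

If $\ell\le2$, then $\mu_{\ell-1}$ is $\delta_0$ or $\delta_{a_1}$, which proves (c) and the first two layers of (a) and (b).

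Let $\ell\ge3$. Under (G), $K_{\ell-1}=\theta I$, and (7) holds at layer $\ell-1$ because $y_{\ell-1}$ is Gaussian. So in both (a) and (b), Theorem 3.1 shows that $\tilde\mu_{\ell-1}$ is a point mass. As $\tilde\mu_{\ell-2}$ has positive mean, (5) forces $\lambda_{\ell-1}=0$. Therefore $\mu_{\ell-1}=\delta_{a_{\ell-1}}$.

For $\tanh$, every $\lambda_l$ is positive, and so is every $a_l=\mathbb E(\phi(\sqrt{q_l}Z)-\beta_l\sqrt{q_l}Z)^2$. If $\ell\ge3$, then (5) shows that $\mu_{\ell-2}$ has positive mean, and hence that $\mu_{\ell-1}$ has positive variance. □

Case (a) is the theorem of [16] at $\psi=0$. Its hypothesis is very restrictive. For $\ell\ge2$ it cannot hold almost surely, since a coordinate $\phi(\langle w,y_{\ell-2}\rangle)$ tends to zero as its row of weights $w$ does. Even the asymptotic form (b) forces $\lambda_{\ell-1}=0$. For deep $\tanh$ networks the correct equation is (4), and (6) is what results from replacing $\mu_{\ell-1}$ by a point mass at its mean.

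### 3.3 Dependence on the sample size

With $s=\sigma_x^2\lambda_\ell$ and $\theta_j=\theta_j^{(\ell)}$, the constants printed in [16] simplify to

$$\kappa_{\rm b}=\frac{\theta_1\theta_2}{(\theta_1-s)(\theta_2-s)},\qquad \kappa_{\rm c}=\frac{\theta_2^2}{(\theta_2-s)^2}.$$

At $\ell=1$, the only layer where (G) holds almost surely, $\theta_2=s$ and both are undefined. When they are defined, expanding (2) at infinity for a compactly supported law gives

$$zG-1=(a_\ell+b_\ell)\,G\,\big(1+\kappa_{\rm b}\gamma_\ell\psi\,(zG-1)\big)+\gamma_\ell b_\ell^2G^2+O(z^{-3}).$$

The law therefore has variance $\gamma_\ell b_\ell^2+\gamma_\ell\kappa_{\rm b}(a_\ell+b_\ell)^2\psi$. But $M_\ell$ does not depend on $m$, so (2) can hold for at most one value of $\psi$ unless $\kappa_{\rm b}(a_\ell+b_\ell)=0$. For example, for $\tanh$ and $\ell=2$ it holds at $\psi=0$ and for no $\psi>0$.

The parameter $\psi$ belongs instead to a sample covariance, as the next result shows. Nothing else in this paper depends on it.

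**Proposition 2.** *In any of the cases (a)–(c), suppose that $\phi$ is Lipschitz and $\psi\in(0,\infty)$. Let $\xi(x)=y_\ell-\sigma_x^{-2}\mathbb E_x[y_\ell x^\top]x$, and let $x_1,\dots,x_m$ be independent inputs. Then the limiting transform of $\frac1m\sum_p\xi(x_p)\xi(x_p)^\top$ satisfies (2) with $\kappa_{\rm b}=\kappa_{\rm c}=1$.*

*Proof.* The following is [1, Theorem 1.1]. Let $\xi\in\mathbb R^N$ have a second-moment matrix of bounded norm with limiting eigen-distribution $\mu$. Suppose that $\operatorname{Var}(\xi^\top A\xi)=o(N^2)$ for deterministic $A$ of bounded norm, and that $N/m\to\eta\in(0,\infty)$. Then the sample covariance of $m$ independent copies has a limiting transform satisfying $G=\int(z-tu)^{-1}d\mu(t)$, where $u=1+\eta(zG-1)$.

Condition on weights of bounded operator norm. Then $y_\ell$ is odd and $O(1)$-Lipschitz in $x$. So is $\xi$, because $\sigma_x^{-2}\mathbb E_x[y_\ell x^\top]$ is the mean Jacobian of $y_\ell$. The Gaussian Poincaré inequality shows that $\mathbb E_x[\xi\xi^\top]=M_\ell$ has bounded norm and that $\operatorname{Var}_x(\xi^\top A\xi)=O(n)$.

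The cited theorem thus applies with $\mu=\mu_\ell$ and $\eta=\gamma_\ell\psi$, and gives $uG(z)=G_{\mu_\ell}(z/u)$ for large $z$. Substituting in (6),

$$zG-1=a_\ell uG+\frac{b_\ell uG}{1-\gamma_\ell b_\ell uG}.$$

This is (2) with $T_{\rm b}=T_{\rm c}=\gamma_\ell uG$, and it extends by analyticity. □

## 4 Final Considerations

Under (7), the matrices $M_\ell$ and $K_\ell$ follow the same linear recursion from different starting points. The infinite-sample equation of [16] is one step of this recursion applied to a scalar matrix, which explains its form and where it stops being exact. The approximation has been proved in normalised trace norm, which suffices for limiting spectra. The Frobenius-norm conjecture of [13] is not addressed.

## A Proof of Theorem 3.1

Each layer is first rescaled onto a sphere, so that two inputs interact only through their angle. The nonlinear part of a layer is then shown to act as white noise, and finally the rescaling is removed. Below, $\mathbb E$ averages over both inputs and weights, and constants do not depend on $n$.

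### A.1 The Method of Two Inputs

For vectors $u,f$ depending on the input and the weights, write

$$[u,f]=\mathbb E_x[uf^\top],\qquad \|u\|^2=\mathbb E_x|u|^2,\qquad \Pi u=u-\sigma_x^{-2}[u,x]\,x,\qquad \mathcal M(u)=[\Pi u,\Pi u].$$

On each coordinate, $\Pi$ is the orthogonal projection away from the linear functions of $x$. Thus $M_l=\mathcal M(y_l)$.

A prime denotes evaluation at an independent input $x'$ with the same weights. The method rests on the identity $(\mathbb E_xU)^2=\mathbb E_{x,x'}[UU']$, after which the weights can be averaged first.

Three standard facts are used.

1. If $Z,Z'$ are jointly standard normal with correlation $\rho$, and $F(Z)\in L^2$ is orthogonal to the polynomials in $Z$ of degree less than $j$, then
$$|\mathbb E\,F(Z)F(Z')|\le|\rho|^j\,\mathbb E\,F(Z)^2.\tag{8}$$
Indeed, by Mehler's formula the expectation is $\sum_{k\ge j}F_k^2\rho^k$, where the $F_k$ are the coefficients of $F$ in the orthonormal Hermite basis.

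2. For independent, identically distributed $U_1,\dots,U_N$,
$$\mathbb E\Big(\frac1N\sum_iU_i-\mathbb EU_1\Big)^6\le CN^{-3}\,\mathbb EU_1^6.\tag{9}$$
After centring and expanding, only the $O(N^3)$ terms in which no index appears exactly once survive.

3. The trace norm satisfies $\|AB\|_1\le\|A\|_F\|B\|_F$. Hence $\|[u,f]\|_1\le\|u\|\,\|f\|$, and
$$\|\mathcal M(u)-\mathcal M(v)\|_1\le\|u-v\|\,(\|u\|+\|v\|).\tag{10}$$
Also, if $A$ is symmetric and independent of $W_l$, splitting it into positive and negative parts gives
$$\mathbb E\|W_lAW_l^\top\|_1\le\sigma_w^2\frac{n_l}{n_{l-1}}\,\mathbb E\|A\|_1.\tag{11}$$

### A.2 The Normalised Network

Using the same weights, define

$$v_0=x,\qquad \bar v_l=\sqrt{n_l\theta_1^{(l)}}\,\frac{v_l}{|v_l|},\qquad v_l=\phi(W_l\bar v_{l-1}),$$

where $v_l/|v_l|$ is a fixed unit vector if $v_l=0$. Let $\rho_l$ be the cosine of the angle between $\bar v_l$ and $\bar v_l'$, and let $\mathcal F_l$ be generated by $x,x',W_1,\dots,W_l$.

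Given $\mathcal F_{l-1}$, the pairs $\big((W_l\bar v_{l-1})_i,(W_l\bar v'_{l-1})_i\big)$ are independent and centred Gaussian, with variances exactly $q_l$ and correlation $\rho_{l-1}$. In particular, for every $l\ge0$ the coordinates of $v_l$ are independent under $\mathbb E$. They have a common law, not depending on $n$, with second moment $\theta_1^{(l)}$ and all moments finite.

**Lemma A.1.** *For every $l\ge0$, $\ \mathbb E|v_l-\bar v_l|^2=O(1)$ and $\mathbb E\rho_l^6=O(n^{-3})$.*

*Proof.* Put $R^2=n_l\theta_1^{(l)}=\mathbb E|v_l|^2$. Then

$$\mathbb E|v_l-\bar v_l|^2=\mathbb E(|v_l|-R)^2\le \operatorname{Var}(|v_l|^2)/R^2=O(1).$$

By (9) and Markov's inequality, $\mathbb P(|v_l|^2<R^2/2)=O(n^{-3})$. Outside this event and its primed copy, $|\rho_l|\le2|\langle v_l,v_l'\rangle|/R^2$.

Given $\mathcal F_{l-1}$, the inner product is a sum of $n_l$ independent, identically distributed terms with bounded sixth moment. By (8) with $j=1$, their mean is at most $\theta_1^{(l)}|\rho_{l-1}|$ in absolute value. So (9) gives

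$$\mathbb E\rho_l^6\le C\,(\mathbb E\rho_{l-1}^6+n^{-3}).$$

For $l=0$ the terms $x_ix_i'$ are independent with mean zero, so the same argument starts the induction. □

### A.3 Contribution of the Nonlinear Part

Fix $l\ge1$, and put $g(t)=\phi(t)-\beta_lt$ and $r=g(W_l\bar v_{l-1})$, so that

$$v_l=\beta_lW_l\bar v_{l-1}+r.\tag{12}$$

**Lemma A.2.** *Let $f$ be a vector depending only on $x,W_1,\dots,W_{l-1}$, with $\|f\|^2\le Cn$. Then*

$$\mathbb E\|[r,f]\|_F^2=O(n^{1/2}),\qquad \mathbb E\|[r,r]-a_lI\|_F^2=O(1).$$

*Proof.* The variable $g(\sqrt{q_l}Z)$ has second moment $a_l$. It is orthogonal to $1$ and $Z^2$ by oddness, and to $Z$ by the choice of $\beta_l$. By (8) with $j=3$, the quantity $k=\mathbb E[r_ir_i'\mid\mathcal F_{l-1}]$, which does not depend on $i$, satisfies $|k|\le a_l|\rho_{l-1}|^3$. Lemma A.1 gives $\mathbb Ek^2=O(n^{-3})$. Therefore

$$\mathbb E\|[r,f]\|_F^2=\mathbb E\big[\langle r,r'\rangle\langle f,f'\rangle\big]=n_l\,\mathbb E\big[k\langle f,f'\rangle\big]\le n_l\,(\mathbb Ek^2)^{1/2}(\mathbb E\|f\|^4)^{1/2}=O(n^{1/2}).$$

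For $i\ne j$, independence of the rows of $W_l$ gives

$$\mathbb E\big([r,r]_{ij}^2\big)=\mathbb E[r_ir_i'\,r_jr_j']=\mathbb Ek^2=O(n^{-3}).$$

On the diagonal, $g(\sqrt{q_l}Z)^2-a_l$ is even and centred, so (8) with $j=2$ gives

$$\mathbb E([r,r]_{ii}-a_l)^2=\mathbb E\big[(r_i^2-a_l)(r_i'^2-a_l)\big]\le C\,\mathbb E\rho_{l-1}^2=O(n^{-1}).$$

Summing over the entries completes the proof. □

### A.4 Removal of the Normalisation

**Lemma A.3.** *Under (7), $\|y_\ell-v_\ell\|^2/n\to0$ in probability.*

*Proof.* Let $D_l=|y_l-v_l|^2/n_l$. It is first shown by induction that $D_l\to0$ in probability, jointly over the input and the weights. Clearly $D_0=0$.

If $D_{l-1}\to0$, then $|y_{l-1}-\bar v_{l-1}|^2/n\to0$ by Lemma A.1. Given $\mathcal F_{l-1}$, the pair $(h,\bar h)=\big((W_ly_{l-1})_1,(W_l\bar v_{l-1})_1\big)$ is centred Gaussian. All four entries of its covariance matrix tend in probability to $q_l$. Since $\phi$ is continuous and $\mathbb E\,\phi(sZ)^4$ is bounded for $s$ near $\sqrt{q_l}$,

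$$\mathbb E[D_l\mid\mathcal F_{l-1}]=\mathbb E\big[(\phi(h)-\phi(\bar h))^2\mid\mathcal F_{l-1}\big]\to0$$

in probability. The conditional Markov inequality completes the induction.

For any $\varepsilon>0$,

$$\mathbb E_xD_\ell\le\varepsilon+(\mathbb E_xD_\ell^2)^{1/2}\,\mathbb P_x(D_\ell>\varepsilon)^{1/2}.$$

Here $\mathbb E_xD_\ell^2$ is bounded in probability, by (7) and the moments of $v_\ell$, while $\mathbb P_x(D_\ell>\varepsilon)\to0$ in probability. □

### A.5 Aggregation of the Contributions

*Proof of Theorem 3.1.* Insert (12) into $\mathcal M$, and write $f=\Pi\bar v_{l-1}$. Since $\Pi$ is an orthogonal projection commuting with multiplication by $W_l$,

$$\begin{aligned}\mathcal M(v_l)-L_l={}&\beta_l^2\,W_l\big(\mathcal M(\bar v_{l-1})-L_{l-1}\big)W_l^\top+\beta_l\big(W_l[f,r]+[r,f]W_l^\top\big)\\&+\big([r,r]-a_lI\big)-\sigma_x^{-2}[r,x][x,r].\end{aligned}$$

Lemma A.2 applies to both $f$ and $x$, and $\mathbb E\|W_l\|_F^2=O(n)$. The last three terms therefore have expected trace norms $O(n^{3/4})$, $O(n^{1/2})$ and $O(n^{1/2})$.

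Let $e_l=\mathbb E\|\mathcal M(v_l)-L_l\|_1$. By (10), (11) and Lemma A.1, the first term contributes at most $C(e_{l-1}+n^{1/2})$. Since $e_0=0$, induction gives $e_\ell=O(n^{3/4})$.

By Lemma A.3 and (10), $\|M_\ell-\mathcal M(v_\ell)\|_1/n\to0$ in probability. Hence $\|M_\ell-L_\ell\|_1/n\to0$ in probability. For $K_\ell$, replace $\Pi$ by the identity: the last term disappears and the recursion starts at $[x,x]=\tilde L_0$. The statements about eigen-distributions follow from the resolvent bound, for symmetric $A$ and $B$,

$$\big|\operatorname{tr}(z-A)^{-1}-\operatorname{tr}(z-B)^{-1}\big|\le\|A-B\|_1/(\operatorname{Im}z)^2.$$

It remains to check the two sufficient conditions for (7). Both use Jensen's inequality, $(|y_l|^2/n_l)^j\le n_l^{-1}\sum_iy_{l,i}^{2j}$.

Under (G), given the weights, $y_{\ell,i}$ has the law of $\phi(\sqrt\theta\,|w_i|Z)$, where $w_i$ is row $i$ of $W_\ell$. By (9) and a union bound, all $|w_i|$ lie in $[\sigma_w/2,2\sigma_w]$ with probability tending to one. On that event the moments $\mathbb E_xy_{\ell,i}^4$ are uniformly bounded.

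If $|\phi(t)|\le C(1+|t|)^p$, conditioning on $y_{l-1}$ gives

$$\mathbb E(|y_l|^2/n_l)^j\le C_j\,\mathbb E(1+|y_{l-1}|^2/n_{l-1})^{jp}.$$

By induction on $l$, every moment of $|y_l|^2/n_l$ is bounded. □
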